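# Short Proofs of Optimal Regret in Risk-Averse Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agrawal, Juneja and Koolen studied bandits whose arms are ranked by a conic combination of mean and Conditional-Value-at-Risk (CVaR), given only a bound on the moment of order $1+\epsilon$. They stated a regret lower bound, conjectured that their index algorithm attains it under an unproved assumption, and derived anytime-valid confidence intervals from two dual representations. We give short, self-contained proofs of all three statements. The lower bound follows from the weak law of large numbers for one sample of deterministic size, with no chain rule, data-processing inequality or maximal inequality. The matching upper bound holds without the assumption. Both concentration inequalities follow, with their original constants, from one lemma on matching moments.**

## I. Introduction

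In a multi-armed bandit problem, a learner repeatedly chooses one of $K$ unknown distributions, or *arms*, and suffers a loss drawn from it. Its regret measures the cost of the rounds spent on inferior arms. When losses are heavy-tailed, the mean says little about rare, large outcomes. Agrawal, Juneja and Koolen [1] therefore rank arms by a conic combination of mean and CVaR. Their main theorem is an instance-dependent lower bound on regret (Theorem 1). It is accompanied by a matching upper bound (Conjecture 2) and two concentration inequalities (Proposition 3). We keep this numbering.

Lower bounds of this kind go back to [2], [3], where a likelihood ratio with a random number of factors is controlled by a maximal form of the strong law. The simplest proof we know is that of [4]; see [5] for a recent compact version and [6], [7] for risk measures. It combines the chain rule for the divergence between adaptively generated histories, the data-processing inequality, and an estimate of the binary divergence. The proof is omitted in [1].

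For the mean objective, the lower bound is attained under heavy tails in [8]. That analysis rests on two deviation bounds, which [9] isolates as general sufficient conditions. In [8], both come from a dual formula for a KL-projection. For mean-CVaR the dual is a non-convex min-max problem [10], and [1] leaves one of the two bounds as Assumption (A1). We know of no earlier proof that removes it.

Our proofs make three simplifications.

1. Whether an arm is pulled fewer than $n$ times can be decided without its samples beyond the $n$th. We change measure on exactly $n$ samples, so adaptivity plays no part in the calculation.
2. Lower semicontinuity of the KL-projection suffices to control the sub-optimal arms. This follows the topological approach used in [11] for bounded rewards and in [12] for sequential testing, and it needs no convexity.
3. Matching two moments of the true distribution makes a distribution feasible for one KL-projection, and matching three makes it feasible for both. One Lagrange multiplier then replaces the two dual representations and the analysis of their domains. The mixture martingale of [1], [10] is retained.

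No result of [1], [8] or [10] is used in the proofs.

**Roadmap:** Section II gives the setup and proves the lower bound. Section III recalls the algorithm, and Section IV proves its optimality. Section V, which is independent of Sections III and IV, proves the concentration inequalities. Section VI concludes.

## II. Problem setup and lower bound

Fix $\epsilon,B,\alpha_1,\alpha_2>0$ and $\pi\in(0,1)$. Put $p=1+\epsilon$ and
$$\mathcal L=\{\eta\in\mathcal P(\mathbb R):\mathbb E_\eta|X|^p\le B\}.$$
We write $m(\eta)$ for the mean, $F_\eta$ for the distribution function, and $\delta_y$ for the point mass at $y$. We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

**VaR, CVaR:** For $\eta$ with a finite mean, let
$$x_\pi(\eta)=\min\{z:F_\eta(z)\ge\pi\},\qquad c_\pi(\eta)=\frac1{1-\pi}\int_\pi^1x_u(\eta)\,du.$$
The objective is $o_\pi(\eta)=\alpha_1m(\eta)+\alpha_2c_\pi(\eta)$. Define
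$$h_z(y)=\alpha_1y+\alpha_2z+\frac{\alpha_2}{1-\pi}(y-z)_+,$$
which is convex and strictly increasing in $y$. The Rockafellar–Uryasev formula [13] states that
$$o_\pi(\eta)=\min_{z\in\mathbb R}\mathbb E_\eta h_z(X),\tag{1}$$
and that $z$ is a minimizer exactly when
$$\eta((z,\infty))\le1-\pi\le\eta([z,\infty)).\tag{2}$$
In particular, $x_\pi(\eta)$ is a minimizer.

**The bandit:** Let $K\ge2$ and let $\mu\in\mathcal L^K$ have arm 1 as the unique minimizer of $o_\pi$. Let $N_a(T)$ count the pulls of arm $a$ before round $T$. The expected regret is
$$\mathbb E(R_T)=\sum_{a\ne1}\big(o_\pi(\mu_a)-o_\pi(\mu_1)\big)\,\mathbb E(N_a(T)).$$
An algorithm is *consistent* if $\mathbb E(R_T)=o(T^\gamma)$ for every $\gamma>0$, on every instance in $\mathcal L^K$ with a unique best arm.

As usual [14, Section 4.6], we draw all losses in advance. The $i$th pull of arm $a$ returns $X_{a,i}\sim\mu_a$. These variables and the algorithm's random seed are independent.

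For $\eta\in\mathcal P(\mathbb R)$ and $x\in\mathbb R$, the two KL-projections are
$$\mathrm{KL}_{\inf}(\eta,x)=\inf\{\mathrm{KL}(\eta,\kappa):\kappa\in\mathcal L,\ o_\pi(\kappa)\le x\},$$
$$\widetilde{\mathrm{KL}}_{\inf}(\eta,x)=\inf\{\mathrm{KL}(\eta,\kappa):\kappa\in\mathcal L,\ o_\pi(\kappa)\ge x\}.$$
Set $D_a=\mathrm{KL}_{\inf}(\mu_a,o_\pi(\mu_1))$.

**Theorem 1 (Lower bound):** For every consistent algorithm and every $a\ne1$,
$$\liminf_{T\to\infty}\frac{\mathbb E(N_a(T))}{\log T}\ge\frac1{D_a}.$$

*Proof:* We may assume $D_a<\infty$. Fix $r>D_a$ and $0<c<1/r$.

*Step 1: an alternative that makes arm $a$ strictly best.* Choose $\kappa_0\in\mathcal L$ with $o_\pi(\kappa_0)\le o_\pi(\mu_1)$ and $\mathrm{KL}(\mu_a,\kappa_0)<r$. It is not a point mass, since finite divergence would then force $\mu_a=\kappa_0$, whereas arm $a$ is sub-optimal. With $b=B^{1/p}$, the strict Jensen inequality gives $m(\kappa_0)>-b$. Hence, for $z=x_\pi(\kappa_0)$,
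$$h_z(-b)<h_z(m(\kappa_0))\le\mathbb E_{\kappa_0}h_z\le o_\pi(\mu_1).$$
For $\theta\in(0,1)$, the mixture $\kappa=(1-\theta)\kappa_0+\theta\delta_{-b}$ lies in $\mathcal L$, and (1) gives $o_\pi(\kappa)\le\mathbb E_\kappa h_z<o_\pi(\mu_1)$. Take $\theta$ so small that
$$\mathrm{KL}(\mu_a,\kappa)\le\mathrm{KL}(\mu_a,\kappa_0)-\log(1-\theta)<r.$$

*Step 2: change of measure on $n$ samples.* Let $\mathbb Q$ be the law obtained on replacing $\mu_a$ by $\kappa$. Put
$$n=\lceil c\log T\rceil,\qquad E=\{N_a(T)<n\},\qquad S_n=\sum_{i=1}^n\log\frac{d\mu_a}{d\kappa}(X_{a,i}).$$
To decide whether $E$ occurs, run the algorithm until round $T$ or the $n$th pull of arm $a$, whichever comes first. This uses only the seed, the other arms, and $X_{a,1},\dots,X_{a,n}$. On these independent variables, $\mathbb P$ has density $e^{S_n}$ with respect to $\mathbb Q$. Therefore
$$\mathbb P(E)\le\mathbb P(S_n>nr)+e^{nr}\,\mathbb Q(E).\tag{3}$$

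The first term tends to 0 by the weak law of large numbers, because the summands have mean $\mathrm{KL}(\mu_a,\kappa)<r$. On $E$, at least $T-n$ pulls go to other arms, and under $\mathbb Q$ each costs at least $o_\pi(\mu_1)-o_\pi(\kappa)>0$. Consistency thus gives $\mathbb Q(E)=o(T^{\gamma-1})$ for every $\gamma>0$. Since $e^{nr}\le e^rT^{cr}$, the choice $\gamma=1-cr$ shows that the second term also tends to 0.

Hence $\mathbb E(N_a(T))\ge n(1-\mathbb P(E))\ge(c-o(1))\log T$. Let $c\uparrow1/r$ and then $r\downarrow D_a$. ∎

Step 1 is there because the constraint in $\mathrm{KL}_{\inf}$ is not strict. The argument of [4] would need such a step too, since it only handles alternatives that make arm $a$ strictly best.

Step 2 is the argument of Lai and Robbins [2] with the random sample size replaced by $n$. This turns it into (3), the familiar inequality behind the converse of Stein's lemma; see [15] for another change-of-measure proof. Like the original argument, it also gives the stronger conclusion that $\mathbb P(N_a(T)<c\log T)\to0$ for every $0<c<1/D_a$.

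## III. The algorithm: RA-$\mathrm{KL}_{\inf}$-LCB

Let $\hat\mu_{a,n}$ be the empirical distribution of $X_{a,1},\dots,X_{a,n}$, and let $\hat\mu_a(t)=\hat\mu_{a,N_a(t)}$. The algorithm of [1] first pulls every arm once. In each round $t>K$, it pulls an arm minimizing
$$L_a(t)=\inf\{x:N_a(t)\,\mathrm{KL}_{\inf}(\hat\mu_a(t),x)\le g_a(t)\},$$
where
$$g_a(t)=\log t+2\log\log t+2\log(1+N_a(t))+1.$$
Ties may be broken by any rule.

We need one regularity property of the index. The compactness argument for it is standard [10], [12]. The first argument of $\mathrm{KL}_{\inf}$ must be allowed to lie outside $\mathcal L$, because empirical distributions may do so.

**Lemma A (Semicontinuity):** The map $\mathrm{KL}_{\inf}$ is jointly lower semicontinuous on $\mathcal P(\mathbb R)\times\mathbb R$, with the weak topology on $\mathcal P(\mathbb R)$. Its defining infimum is attained when finite.

*Proof:* Suppose $\eta_j\to\eta$ weakly, $x_j\to x$, and $\mathrm{KL}_{\inf}(\eta_j,x_j)\le r<\infty$. Choose $\kappa_j\in\mathcal L$ with $o_\pi(\kappa_j)\le x_j$ and $\mathrm{KL}(\eta_j,\kappa_j)\le r+1/j$, and let $z_j=x_\pi(\kappa_j)$.

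By Markov's inequality, $(\kappa_j)$ is tight and $\min(\pi,1-\pi)|z_j|^p\le B$. So, along a subsequence, $\kappa_j\to\kappa$ weakly and $z_j\to z$. Fatou's lemma gives $\kappa\in\mathcal L$.

The function $h_z$ is continuous and grows linearly, so the moment bound makes it uniformly integrable under $(\kappa_j)$. Also, $h_{z_j}\to h_z$ uniformly. Thus
$$o_\pi(\kappa)\le\mathbb E_\kappa h_z=\lim_j\mathbb E_{\kappa_j}h_{z_j}\le x.$$
Since $\mathrm{KL}$ is jointly lower semicontinuous under weak convergence [16], $\mathrm{KL}(\eta,\kappa)\le r$. This shows that the sublevel sets of $\mathrm{KL}_{\inf}$ are closed. Taking constant sequences $(\eta_j,x_j)$ gives attainment. ∎

Attainment implies $D_a>0$ for $a\ne1$. Moreover, $\mathrm{KL}_{\inf}$ is non-increasing and lower semicontinuous in $x$, so
$$L_a(t)\le x\iff N_a(t)\,\mathrm{KL}_{\inf}(\hat\mu_a(t),x)\le g_a(t).\tag{4}$$

## IV. Theoretical guarantees

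The following is Conjecture 2 of [1] with Assumption (A1) removed.

**Theorem 2 (Asymptotic optimality):** For every $a\ne1$, RA-$\mathrm{KL}_{\inf}$-LCB satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E(N_a(T))}{\log T}\le\frac1{D_a}.$$

*Proof:* Put $x=o_\pi(\mu_1)$ and fix $0<r'<r<D_a$. Uniform convergence of distribution functions implies weak convergence. So, by Lemma A, there is $\xi>0$ such that $\mathrm{KL}_{\inf}(\nu,x)>r$ whenever $\|F_\nu-F_{\mu_a}\|_\infty\le\xi$. The Dvoretzky–Kiefer–Wolfowitz inequality [17], valid for every distribution, is the second inequality in
$$\mathbb P\big(\mathrm{KL}_{\inf}(\hat\mu_{a,n},x)\le r\big)\le\mathbb P\big(\|F_{\hat\mu_{a,n}}-F_{\mu_a}\|_\infty>\xi\big)\le2e^{-2n\xi^2}.\tag{5}$$

As in [8], we split the pulls of arm $a$ in rounds $K<t<T$ into two kinds.

*Pulls with $L_1(t)>x$.* Apply (4) and Proposition 3 below with $\delta=1/(t\log^2t)$. They give $\mathbb P(L_1(t)>x)\le1/(t\log^2t)$. The sum over $t\ge3$ is less than 2.

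*Pulls with $L_1(t)\le x$.* Here $L_a(t)\le x$ as well. By (4), the count $n=N_a(t)$ satisfies
$$n\,\mathrm{KL}_{\inf}(\hat\mu_{a,n},x)\le\log T+2\log\log T+C+(r-r')n,$$
where $C=\sup_{k\ge0}\{1+2\log(1+k)-(r-r')k\}<\infty$. So either $\mathrm{KL}_{\inf}(\hat\mu_{a,n},x)\le r$, or $nr'\le\log T+2\log\log T+C$. Different pulls have different values of $n$. By (5), the expected number of $n$ satisfying the first alternative is at most $\sum_{n\ge1}2e^{-2n\xi^2}\le\xi^{-2}$.

Including the initial pull, we obtain
$$\mathbb E(N_a(T))\le\frac{\log T+2\log\log T+C}{r'}+\frac1{\xi^2}+3.$$
Divide by $\log T$ and let $T\to\infty$. The claim follows since $r'\in(0,D_a)$ was arbitrary. ∎

Because every $D_a$ is positive, the algorithm is consistent. Theorem 1 then shows that $\mathbb E(N_a(T))/\log T\to1/D_a$.

Inequality (5) takes the place of Assumption (A1). It is indexed by sample size, as in [8, Lemma 6], whereas (A1) is written in terms of rounds. Theorem 2 assumes neither version.

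## V. Confidence interval for $o_\pi(\cdot)$

Let $X_1,X_2,\dots$ be independent with law $\eta$, and let $\hat\eta_n$ be the empirical distribution of the first $n$. For $\delta\in(0,1)$, put
$$\beta_d(n,\delta)=\log\delta^{-1}+d\log(n+1)+1.$$

**Proposition 3:** For every $\eta\in\mathcal L$,
$$\mathbb P\big(\exists n:\ n\,\mathrm{KL}_{\inf}(\hat\eta_n,o_\pi(\eta))\ge\beta_2(n,\delta)\big)\le\delta,$$
$$\mathbb P\big(\exists n:\ n\,\widetilde{\mathrm{KL}}_{\inf}(\hat\eta_n,o_\pi(\eta))\ge\beta_3(n,\delta)\big)\le\delta.$$

Both bounds come from a statement that does not involve CVaR or $\mathcal L$.

**Lemma B (Moment matching):** Let $\eta\in\mathcal P(\mathbb R)$, and let $\phi:\mathbb R\to\mathbb R^d$ be Borel and $\eta$-integrable. With probability at least $1-\delta$, for every $n\ge1$ there is a finitely supported distribution $\kappa$ with
$$\mathbb E_\kappa\phi=\mathbb E_\eta\phi\qquad\text{and}\qquad n\,\mathrm{KL}(\hat\eta_n,\kappa)<\beta_d(n,\delta).$$

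*Proof of Proposition 3:* Let $z=x_\pi(\eta)$, and apply Lemma B to $\phi(y)=(|y|^p,h_z(y))$. The resulting $\kappa$ lies in $\mathcal L$, and $o_\pi(\kappa)\le\mathbb E_\kappa h_z=o_\pi(\eta)$ by (1). This proves the first bound.

For the second, use (2) to choose $\theta\in[0,1]$ such that $\psi=\mathbf 1_{(z,\infty)}+\theta\mathbf 1_{\{z\}}$ has $\mathbb E_\eta\psi=1-\pi$. Add $\psi$ as a third coordinate of $\phi$. Now $\mathbb E_\kappa\psi=1-\pi$, so (2) holds for $\kappa$ at the same $z$. Hence $o_\pi(\kappa)=\mathbb E_\kappa h_z=o_\pi(\eta)$, and $\kappa$ is feasible for $\widetilde{\mathrm{KL}}_{\inf}$. ∎

The proof of Lemma B uses three basic facts about finite-dimensional spaces [18]:

- A convex cone other than the whole space lies in a closed half-space through 0.
- An unbounded closed convex set containing 0 contains a ray from 0.
- A finite convex function has a subgradient at every point.

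*Proof of Lemma B:* Subtracting a constant, assume $\mathbb E_\eta\phi=0$. Among Borel sets $S$ with $\eta(S)=1$, choose one for which $H=\operatorname{span}\phi(S)$ has the least dimension. Almost surely, all samples lie in $S$.

No nonzero $u\in H$ satisfies $u\cdot\phi\ge0$ on $S$. Indeed, $u\cdot\phi$ has mean zero, so it would vanish almost surely, and $S\cap\{u\cdot\phi=0\}$ would give a smaller span. By the first two facts, the non-negative combinations of $\phi(S)$ fill $H$, and the convex set
$$\Lambda=\{\lambda\in H:1+\lambda\cdot\phi\ge0\text{ on }S\}$$
is compact.

*Step 1: a multiplier.* Fix $n$ and the samples. Let $\rho$ range over the finite non-negative measures with finite support in $S$ that charge every sample point. Define
$$J(\rho)=\sum_{y:\hat\eta_n(y)>0}\hat\eta_n(y)\log\frac{\hat\eta_n(y)}{\rho(y)}+\rho(S)-1.$$
Since $\log s\le s-1$,
$$J(\rho)\ge\mathrm{KL}\big(\hat\eta_n,\rho/\rho(S)\big)\ge0.\tag{6}$$

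The function $V_n(v)=\inf\{J(\rho):\int\phi\,d\rho=v\}$ on $H$ is convex, because $J$ is convex and the constraint is linear. It is finite, because every $v\in H$ can be reached by adding atoms to $\hat\eta_n$. Let $-\lambda_n\in H$ be a subgradient of $V_n$ at 0. Then, for every $\rho$,
$$V_n(0)\le\sum_{y:\hat\eta_n(y)>0}\hat\eta_n(y)\log\frac{\hat\eta_n(y)}{\rho(y)}+\int(1+\lambda_n\cdot\phi)\,d\rho-1.\tag{7}$$

Let $\rho(y)\to\infty$ at a single point $y\in S$. The right side cannot tend to $-\infty$, so $1+\lambda_n\cdot\phi(y)\ge0$, with strict inequality if $y$ is a sample point. Thus $\lambda_n\in\Lambda$, and we may take $\rho=\hat\eta_n/(1+\lambda_n\cdot\phi)$ in (7). This gives
$$nV_n(0)\le\log W_n(\lambda_n),\qquad\text{where }W_n(\lambda)=\prod_{i=1}^n\big(1+\lambda\cdot\phi(X_i)\big).\tag{8}$$

*Step 2: a mixture.* Let $q$ be the uniform distribution on $\Lambda$ within its linear span, or the point mass if $\Lambda=\{0\}$. It does not depend on the samples. Since $\mathbb E_\eta\phi=0$, the process $M_n=\int W_n\,dq$ is a non-negative martingale with $M_0=1$. Ville's inequality states that such a process satisfies $\mathbb P(\exists n:M_n\ge1/\delta)\le\delta$.

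The set $(n\lambda_n+\Lambda)/(n+1)$ lies in $\Lambda$ and has $q$-measure at least $(n+1)^{-d}$. On this set, each factor of $W_n$ is at least $n/(n+1)$ times its value at $\lambda_n$. Since $(n/(n+1))^n\ge e^{-1}$,
$$W_n(\lambda_n)\le e\,(n+1)^dM_n.\tag{9}$$

By (8), (9) and Ville's inequality, with probability at least $1-\delta$ we have $nV_n(0)<\beta_d(n,\delta)$ for all $n$. On this event, for each $n$ some $\rho$ has $\int\phi\,d\rho=0$ and $nJ(\rho)<\beta_d(n,\delta)$. By (6), $\kappa=\rho/\rho(S)$ has the required properties. ∎

Step 1 is the multiplier calculation of empirical likelihood [19], in the form that allows mass outside the sample [10], [11]. A general duality theory on compact domains is given in [20]. Here we need only one inequality, and only for empirical distributions. The choice of $S$ removes any need for an interior-point condition, so the extreme values of $o_\pi(\eta)$ need no separate treatment.

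Step 2 is the universal-portfolio mixture of Cover [21] with the shrinking argument of Blum and Kalai [22]. It plays the same role in [1], [8], [10]. See [23] for a recent mixture over empirical-likelihood multipliers.

By Proposition 3, with probability at least $1-2\delta$, for all $n$ the value $o_\pi(\eta)$ lies between
$$\inf\{x:n\,\mathrm{KL}_{\inf}(\hat\eta_n,x)\le\beta_2(n,\delta)\}\quad\text{and}\quad\sup\{x:n\,\widetilde{\mathrm{KL}}_{\inf}(\hat\eta_n,x)\le\beta_3(n,\delta)\}.$$
These are the intervals of [1]. If $\beta_3$ is used at both ends, the coverage is at least $1-\delta$, because the distribution matching three moments is feasible for both projections.

## VI. Conclusion

The regret lower bound for heavy-tailed mean-CVaR bandits needs only a change of measure on a fixed number of independent samples. RA-$\mathrm{KL}_{\inf}$-LCB attains it with no further assumption: semicontinuity controls the sub-optimal arms, and moment matching controls the best arm.

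The constant $\xi$ in (5) comes from compactness and is not explicit, so the argument gives no rate for the second-order term of the regret. It also does not address how to compute the index efficiently.

## References

[1] S. Agrawal, S. Juneja, and W. M. Koolen, "Regret-minimization in risk-averse bandits," in *Indian Control Conference*, 2021.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, pp. 4–22, 1985.

[3] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Advances in Applied Mathematics*, vol. 17, pp. 122–142, 1996.

[4] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, vol. 44, pp. 377–399, 2019.

[5] A. Ramdas, "Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values," arXiv:2612.15875, 2026.

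[6] D. Baudry, R. Gautron, E. Kaufmann, and O.-A. Maillard, "Optimal Thompson sampling strategies for support-aware CVaR bandits," arXiv:2012.05754, 2020.

[7] J. Q. L. Chang and V. Y. F. Tan, "A unifying theory of Thompson sampling for continuous risk-averse bandits," arXiv:2108.11345, 2021.

[8] S. Agrawal, S. Juneja, and W. M. Koolen, "Regret minimization in heavy-tailed bandits," in *Conference on Learning Theory*, 2021, pp. 26–62.

[9] S. Panda and S. Agrawal, "Regret tail characterization of optimal bandit algorithms with generic rewards," arXiv:2604.14876, 2026.

[10] S. Agrawal, W. M. Koolen, and S. Juneja, "Optimal best-arm identification methods for tail-risk measures," in *Advances in Neural Information Processing Systems 34*, 2021.

[11] J. Honda and A. Takemura, "An asymptotically optimal bandit algorithm for bounded support models," in *Conference on Learning Theory*, 2010, pp. 67–79.

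[12] A. Ram and A. Ramdas, "Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$," arXiv:2604.03218, 2026.

[13] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *Journal of Banking & Finance*, vol. 26, pp. 1443–1471, 2002.

[14] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[15] L. Fan and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595, 2021.

[16] E. C. Posner, "Random coding strategies for minimum entropy," *IEEE Transactions on Information Theory*, vol. 21, pp. 388–391, 1975.

[17] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *The Annals of Probability*, vol. 18, pp. 1269–1283, 1990.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[19] A. B. Owen, *Empirical Likelihood*. Chapman & Hall/CRC, 2001.

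[20] S. Shekhar and S. Agrawal, "Dual representation of minimum divergence under integral constraints," arXiv:2603.21027, 2026.

[21] T. M. Cover, "Universal portfolios," *Mathematical Finance*, vol. 1, pp. 1–29, 1991.

[22] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, vol. 35, pp. 193–205, 1999.

[23] H. Gao, J. Hu, P. Liu, and W. Zhou, "Anytime-valid empirical likelihood inference from LLM annotations with adaptive human auditing," arXiv:2611.15197, 2026.
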